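# A SHORT PROOF OF THE CONVERGENCE OF SIMULTANEOUS MONOTONE APPROXIMATIONS IN LOW-ORDER MEAN

Claude

*Autonomous unpublished manuscript*

Let $f$ and $g$ be bounded functions on $[0,1]$ with one-sided limits at every point, and for $p>1$ let $h_p$ be the nondecreasing function which minimises $\max\{\|f-h\|_p,\|g-h\|_p\}$. We give a short, self-contained proof of the theorem of Huotari and Sahab that $h_p$ converges uniformly as $p\downarrow1$. A saddle point inequality shows that there is at most one cluster point, and a truncation shows that there is at least one. We also show that the order-preserving property used in the original proof does not hold.

## 1. INTRODUCTION

When one function $h$ is to represent two functions $f$ and $g$, it is natural to judge it by the larger of the errors $\|f-h\|_p$ and $\|g-h\|_p$. In a convex set this criterion has at most one minimiser if $1<p<\infty$, but it may have many if $p=1$. One therefore asks whether the minimisers single out a limit as $p$ decreases to $1$.

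For a single function, Landers and Rogge [3] identified the limit by means of the function $r\ln r$. Huotari and Legg [1] proved almost everywhere convergence of the best nondecreasing approximations to a bounded measurable function. For two functions on $[0,1]$ with discontinuities of the first kind only, uniform convergence of the best nondecreasing approximations was studied by Sahab [6], with the error measured by $\|f-h\|_p^p+\|g-h\|_p^p$. For the larger of the two errors, it is the main theorem of Huotari and Sahab [2, Theorem 13], and it is Theorem 5 below.

The argument in [2] first treats the discrete problem, using continuity in $p$ and a division into cases according to which error is the larger. It then replaces $f$ and $g$ by step functions and interchanges two limits. The interchange rests on the assertion that best simultaneous approximation preserves order, which is false (Example 7).

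Our proof needs none of these steps. We replace the larger error by a weighted mean of the $p$th powers of the two errors, and use this mean twice: to show that $\{h_p\}$ has at most one cluster point (Theorem 2), and to bound the oscillation of $h_p$ by that of $f$ and $g$ (Lemma 4). The bound gives compactness in the uniform norm.

Several of the ideas have earlier sources. Lemma 1 is a standard minimax statement; compare [7]. The comparison of perturbed and unperturbed saddle points is familiar from the theory of marginal values of games [4]. The use of the strict convexity of $r\ln r$ on residuals of one sign comes from [3] and appears also in [2]. Lemma 4 is a quantitative form of the observation in [2] that $h_p$ is constant on an interval where $f$ and $g$ are. No result of these papers is assumed.

We now fix the notation. Let $(\Omega,\Sigma,\mu)$ be a probability space, let $f,g\in L_\infty$, and let $\mathcal K$ be a nonempty closed convex subset of $L_\infty$. For $1\le p<\infty$ and $\lambda\in[0,1]$, put
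$$
d_p(u)=\max\{\|f-u\|_p,\|g-u\|_p\},\qquad
\Phi_p(u,\lambda)=\lambda\|f-u\|_p^p+(1-\lambda)\|g-u\|_p^p .
$$
Then $\Phi_p$ is convex in $u$ and affine in $\lambda$, and $\max_\lambda\Phi_p(u,\lambda)=d_p(u)^p$. A minimiser of $d_p$ on $\mathcal K$ is called a *best simultaneous approximation*, or *$p$-b.s.a.*, from $\mathcal K$. If $p>1$, both $\Phi_p(\cdot,\lambda)$ and $d_p^p$ are strictly convex on $L_p$, so there is at most one $p$-b.s.a. We assume that there is one for each $p\in(1,\infty)$, and call it $h_p$. This assumption will be checked in each application.

**LEMMA 1.** *For each $p\in(1,\infty)$ there is a $\lambda_p\in[0,1]$ such that*
$$
\Phi_p(h_p,\nu)\le\Phi_p(u,\lambda_p)\qquad(u\in\mathcal K,\ \nu\in[0,1]).\tag{i}
$$

PROOF: Let $v=d_p(h_p)^p$. The plane set
$$
C=\{(x,y): x>\|f-u\|_p^p\ \text{ and }\ y>\|g-u\|_p^p\ \text{ for some }u\in\mathcal K\}
$$
is open and convex, and does not contain $(v,v)$. Hence there is a pair $(a,b)\ne(0,0)$ with $ax+by\ge(a+b)v$ on $C$. Either coordinate of a point of $C$ may be increased at will, so $a,b\ge0$. With $\lambda_p=a/(a+b)$ we obtain $\Phi_p(u,\lambda_p)\ge v\ge\Phi_p(h_p,\nu)$. ∎

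## 2. SIMULTANEOUS APPROXIMATION FROM A CONVEX SET

In this section we keep the general assumptions above. We call $h$ a *cluster point* of $\{h_p\}$ if $\|h_{p_n}-h\|_\infty\to0$ for some sequence $p_n\downarrow1$.

Let $\gamma(r)=r\ln r$, with $\gamma(0)=0$. This function is continuous and strictly convex on $[0,\infty)$. Put
$$
\Gamma(u,\lambda)=\lambda\int\gamma(|f-u|)\,d\mu+(1-\lambda)\int\gamma(|g-u|)\,d\mu .
$$
By the Mean Value Theorem, $(r^p-r)/(p-1)=r^s\ln r$ for some $s\in(1,p)$. The right side, taken to be $0$ at $r=0$, is uniformly continuous in $(r,s)$ on each rectangle $[0,R]\times[1,2]$. So the left side tends to $\gamma(r)$ as $p\downarrow1$, uniformly for bounded $r$. It follows that if $p_n\downarrow1$, $\|u_n-u\|_\infty\to0$ and $\nu_n\to\nu$, then
$$
\Phi_{p_n}(u_n,\nu_n)\to\Phi_1(u,\nu),\qquad
\frac{(\Phi_{p_n}-\Phi_1)(u_n,\nu_n)}{p_n-1}\to\Gamma(u,\nu).\tag{ii}
$$

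**THEOREM 2.** *The net $\{h_p\}$ has at most one cluster point, and any cluster point is a $1$-b.s.a. from $\mathcal K$.*

PROOF: Suppose that $h_{p_n}\to h$ and $h_{q_n}\to k$ in $L_\infty$, where $p_n,q_n\downarrow1$. Passing to subsequences, we may assume that $\lambda_{p_n}\to\alpha$ and $\lambda_{q_n}\to\beta$. By (i) and (ii), for all $u\in\mathcal K$ and $\nu\in[0,1]$,
$$
\Phi_1(h,\nu)\le\Phi_1(u,\alpha),\qquad \Phi_1(k,\nu)\le\Phi_1(u,\beta).
$$
The first inequality gives $d_1(h)\le d_1(u)$, so $h$ is a $1$-b.s.a. Let $m=(h+k)/2\in\mathcal K$ and $\sigma=(\alpha+\beta)/2$. Averaging the two inequalities, we have
$$
\Phi_1(m,\nu)\le\tfrac12\big[\Phi_1(h,\nu)+\Phi_1(k,\nu)\big]\le\Phi_1(u,\sigma).\tag{iii}
$$

Now (i) gives $\Phi_p(h_p,\sigma)\le\Phi_p(m,\lambda_p)$, while (iii) gives $\Phi_1(h_p,\sigma)\ge\Phi_1(m,\lambda_p)$. Subtracting,
$$
(\Phi_p-\Phi_1)(h_p,\sigma)\le(\Phi_p-\Phi_1)(m,\lambda_p).
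$$
Divide by $p-1$ and let $p$ run through each of the two sequences. By (ii), $\Gamma(h,\sigma)\le\Gamma(m,\alpha)$ and $\Gamma(k,\sigma)\le\Gamma(m,\beta)$, so
$$
\tfrac12\big[\Gamma(h,\sigma)+\Gamma(k,\sigma)\big]\le\Gamma(m,\sigma).\tag{iv}
$$

On the other hand, equality holds throughout (iii) when $u=m$ and $\nu=\sigma$. Hence, for each $z\in\{f,g\}$ whose weight ($\sigma$ for $f$, $1-\sigma$ for $g$) is positive,
$$
|z-m|=\tfrac12\big(|z-h|+|z-k|\big)\quad\text{almost everywhere.}
$$
At a point where this holds, $z-h$ and $z-k$ do not have opposite signs, so their absolute values differ unless $h=k$ there. The strict convexity of $\gamma$ therefore gives
$$
\gamma(|z-m|)\le\tfrac12\big[\gamma(|z-h|)+\gamma(|z-k|)\big]
$$
almost everywhere, with strict inequality almost everywhere on $\{h\ne k\}$. Multiplying by the weights, adding and integrating, we contradict (iv) unless $h=k$ almost everywhere. ∎

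The discrete theorem [2, Theorem 9] is an immediate consequence, although we shall not need it.

**COROLLARY 3.** *Let $\Omega$ consist of $n$ points of positive mass, and let $\mathcal K$ be a nonempty closed convex subset of $\mathbb R^n$. Then $h_p$ converges to a $1$-b.s.a. as $p\downarrow1$.*

PROOF: Each $h_p$ exists because $d_p$ is continuous and has bounded sublevel sets. For fixed $u\in\mathcal K$,
$$
\|f-h_p\|_1\le d_p(h_p)\le d_p(u)\le\max\{\|f-u\|_\infty,\|g-u\|_\infty\}.
$$
Thus $\{h_p\}$ is a bounded subset of $\mathbb R^n$, and Theorem 2 applies. ∎

## 3. SIMULTANEOUS MONOTONE $L_p$-APPROXIMATION AS $p\downarrow1$

In this section $\Omega=[0,1]$, $\mu$ is Lebesgue measure, and $\mathcal M$ is the set of nondecreasing functions. We assume that $f$ and $g$ are bounded and have one-sided limits at every point; that is, any discontinuities are of the first kind.

Let $B=\max\{\|f\|_\infty,\|g\|_\infty\}$, and take $\mathcal K=\{u\in\mathcal M:|u|\le B\}$. Truncating a member of $\mathcal M$ at $\pm B$ increases neither error. So for every $p\ge1$, a $p$-b.s.a. from $\mathcal K$ is also one from $\mathcal M$. By Helly's Theorem [5], a uniformly bounded sequence of nondecreasing functions has a pointwise convergent subsequence. Applying this and bounded convergence to a minimising sequence, we see that $h_p$ exists. By strict convexity it is the only $p$-b.s.a. from $\mathcal M$ when $p>1$.

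Since $h_p$ is determined only almost everywhere, we represent each member of $\mathcal K$ by the function which is left continuous on $(0,1]$ and right continuous at $0$. For two such functions, $\|u-v\|_\infty=\sup|u-v|$. Thus $\mathcal K$ is closed in $L_\infty$, and $L_\infty$-convergence in $\mathcal K$ is uniform convergence on $[0,1]$.

We write $\omega(u,I)=\sup_I u-\inf_I u$ for the oscillation of $u$ on $I$.

**LEMMA 4.** *If $1<p<\infty$ and $I\subset(0,1)$ is an open interval, then*
$$
\omega(h_p,I)\le\max\{\omega(f,I),\omega(g,I)\}.
$$

PROOF: Let $\lambda=\lambda_p$. By (i) and strict convexity, $h_p$ is the only minimiser of $\Phi_p(\cdot,\lambda)$ on $\mathcal K$. Let $\theta\in[0,1]$ be the point at which $\lambda|1-s|^p+(1-\lambda)|s|^p$ is least, and put $w=\theta f+(1-\theta)g$. The substitution $y=sf(t)+(1-s)g(t)$ shows that the convex function
$$
y\mapsto\lambda|f(t)-y|^p+(1-\lambda)|g(t)-y|^p\tag{v}
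$$
is least at $y=w(t)$. (This is obvious if $f(t)=g(t)$.) Hence (v) does not increase as $y$ moves towards $w(t)$.

Let $J$ and $J'$ be the smallest closed intervals containing $w(I)$ and $h_p(I)$, respectively, and let $P$ and $P'$ be the nearest point maps of $\mathbb R$ onto them. Define
$$
u=P'\circ P\circ h_p\ \text{ on } I,\qquad u=h_p\ \text{ elsewhere}.
$$
On $I$ the function $u$ is nondecreasing and has values in $J'$, so $u$ represents a member of $\mathcal K$.

Let $t\in I$. Since $w(t)\in J$, the number $P(h_p(t))$ lies between $h_p(t)$ and $w(t)$. Since $h_p(t)\in J'$, the number $u(t)$ lies between $h_p(t)$ and $P(h_p(t))$. So replacing $h_p(t)$ by $u(t)$ does not increase (v), and $\Phi_p(u,\lambda)\le\Phi_p(h_p,\lambda)$.

Therefore $u=h_p$ almost everywhere, and by left continuity everywhere on $I$. But $u(I)\subset P'(J)$, and $P'$ does not increase distances. Thus
$$
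\omega(h_p,I)\le\omega(w,I)\le\theta\,\omega(f,I)+(1-\theta)\,\omega(g,I).\qquad∎
$$

We can now prove the main theorem.

**THEOREM 5.** *Let $f,g\in L_\infty[0,1]$ have no discontinuities other than those of the first kind. As $p\downarrow1$, their best simultaneous approximations $h_p$ from $\mathcal M$ converge uniformly on $[0,1]$ to a $1$-b.s.a., $h_1$, from $\mathcal M$.*

PROOF: Let $\varepsilon>0$. Each point of $[0,1]$ is the centre of an open interval on each of whose open halves, intersected with $[0,1]$, both $f$ and $g$ have oscillation at most $\varepsilon$. Finitely many such intervals cover $[0,1]$. Their centres and endpoints determine a partition $0=t_0<\dots<t_n=1$ such that $f$ and $g$ have oscillation at most $\varepsilon$ on every $(t_{i-1},t_i)$.

By Lemma 4, every $h_p$ is within $\varepsilon$, in $L_\infty$, of a step function on this partition with values in $[-B,B]$. These step functions form a compact set, namely a copy of the cube $[-B,B]^n$. As $\varepsilon$ is arbitrary, $\{h_p:p>1\}$ is totally bounded, and so relatively compact, in $L_\infty$.

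Thus every sequence $p_n\downarrow1$ has a subsequence along which $h_p$ converges uniformly. By Theorem 2, the limit is always the same function, and is a $1$-b.s.a. ∎

The same lemma shows which continuity properties are passed to the limit; the following contains [2, Corollary 16].

**COROLLARY 6.** *Let $f$ and $g$ be as in Theorem 5, and let $1\le p<\infty$. Then $h_p$ is continuous wherever both $f$ and $g$ are. If $f$ and $g$ are Lipschitz with constant $L$, so is $h_p$.*

PROOF: By Theorem 5, the inequality of Lemma 4 holds also for $p=1$. Continuity at an interior point follows on shrinking $I$ to that point, and continuity at $0$ and $1$ holds by our choice of representatives. For the second assertion, apply the inequality on $I=(s,t)$ and use the continuity just proved. ∎

## 4. TWO EXAMPLES

The examples in this section explain our departures from the method of [2]; neither is used above. Write $S_p(f,g)$ for the $p$-b.s.a. to $f$ and $g$ from $\mathcal M$. Lemma (i) in the proof of [2, Theorem 13] asserts that $S_p$ preserves order. From this it is inferred that moving $f$ and $g$ uniformly by at most $\varepsilon$ moves $S_p(f,g)$ by at most $\varepsilon$. Both statements fail for every $p\in(1,\infty)$.

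**EXAMPLE 7.** Let $e$ take the values $1,-1,1$ on $[0,1/3]$, $(1/3,2/3]$, $(2/3,1]$, respectively. If $u\in\mathcal M$ and $0<t<1/3$, then
$$
|1-u(t)|+|1+u(t+1/3)|\ge2 .
$$
By convexity, the sum of the $p$th powers of these two terms is also at least $2$. Integration gives $\|e-u\|_p^p\ge2/3$. The indicator function $\chi$ of $(2/3,1]$ satisfies $\|e-\chi\|_p^p=2/3$ and $\|\chi\|_p^p=1/3$. Hence $S_p(0,e)=\chi$.

For constants $a$ and $b$, the triangle inequality gives $S_p(a,b)=(a+b)/2$. Now $0<1/4$ and $e<5/4$, but on $(2/3,1]$,
$$
S_p(0,e)=1>3/4=S_p(1/4,5/4).
$$
Also, the pairs $(0,e)$ and $(-1,0)$ are at uniform distance $1$ in each coordinate, while
$$
\|S_p(0,e)-S_p(-1,0)\|_\infty=3/2 .
$$

Next, one may ask whether $\Gamma$ needs to involve both residuals. In [2, Section 2] the limit is sought as the $1$-b.s.a. which minimises the integral of $\gamma$ of one residual alone. This need not be the limit when the two errors are equal.

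**EXAMPLE 8.** Let $\Omega$ consist of two points of equal mass, let $\mathcal K=\mathbb R^2$, and take $f=(0,0)$ and $g=(2,4)$. By the triangle inequality, $h_p=(1,2)$ for every $p>1$. The vectors $(3/2,3/2)$ and $(1/2,5/2)$ are both $1$-b.s.a.'s. Since $2\gamma(3/2)<\gamma(1)+\gamma(2)$, the first gives a smaller value of $\int\gamma(|f-u|)\,d\mu$ than does the limit $(1,2)$, and the second gives a smaller value of $\int\gamma(|g-u|)\,d\mu$.
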